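# A Limiting McCormick Condition Characterizes Piecewise Smooth Solution Maps for Tame Constraints with an Error Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Constant rank assumptions are the usual tool for proving that the solution of a degenerate parametric nonlinear program is piecewise $C^1$. We find the exact condition for $C^2$ constraints that are tame (for instance, analytic or semialgebraic) and satisfy a local error bound uniformly in the parameter, as they do under *MFCQ*. In this class, the solution map is piecewise $C^1$ for every objective satisfying a strong second-order sufficient condition if and only if a limiting form of McCormick's second-order constraint qualification holds. When all right-hand sides are perturbed, the condition is equivalent to relaxed constant rank. For fixed constraints it always holds in at most three variables, and it can fail in four. For fixed analytic constraints we also characterize, up to redundant inequalities, the reformulated McCormick condition of Fazzio, Sánchez and Schuverdt.

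**Keywords:** Nonlinear programming, constraint qualification, sensitivity analysis, piecewise smooth maps.

## 1 INTRODUCTION

We study the parametric problem

$$\begin{array}{rl}\text{Minimize}_x & f(u,w,x)\\ \text{s. t.} & h_i(u,x)=0,\quad i=1,\dots,m,\\ & g_j(u,x)\le 0,\quad j=1,\dots,p,\end{array}\tag{1.1}$$

with $C^2$ data, variable $x\in\mathbb R^n$ and parameters $u\in\mathbb R^q$, $w\in\mathbb R^k$. When $q=0$ we speak of *fixed constraints*.

Write $z=(u,x)$ and $c=(h,g)$. Let $\Omega(u)$ be the feasible set and $\Gamma=\{z:x\in\Omega(u)\}$. For $z\in\Gamma$, put

$$I(z)=\{j:c_j(z)=0\},\qquad K(z)=\{d\in\mathbb R^{q+n}:\nabla c_j(z)^\top d=0,\ j\in I(z)\}.$$

A vector $\mu\in\mathbb R^{m+p}$ is *compatible* with $z$ if $\mu_j\ge0$ for $j>m$ and $\mu_j=0$ for $j\notin I(z)$. A feasible $x$ is a *KKT* point if $\nabla_xf+\nabla_xc(z)\mu=0$ for some compatible $\mu$, called a Lagrange multiplier. We set $H(z,\mu)=\sum_j\mu_j\nabla^2c_j(z)$ and write $H_{xx}$ for its $x$-block.

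Our analysis is local around a point $z^*=(u^*,x^*)\in\Gamma$. The *error bound* holds at $z^*$ if, for some $\kappa$,

$$\operatorname{dist}(x,\Omega(u))\le\kappa\, r(z)\quad\text{for all } z \text{ near } z^*,\qquad r(z)=|(h(z),g(z)_+)|.\tag{EB}$$

It follows from the Mangasarian–Fromovitz condition (*MFCQ*) with respect to $x$ [21].

Given (EB), we call $f$ *admissible* if $x^*$ is a *KKT* point for a base value $(u^*,w^*)$ and every Lagrange multiplier with $|\mu|\le\kappa|\nabla_xf|$ satisfies

$$d^\top(\nabla^2_{xx}f+H_{xx}(z^*,\mu))d>0\tag{1.2}$$

for all $d\ne0$ orthogonal to the gradients $\nabla_xc_j(z^*)$ with $j\le m$ or $\mu_j>0$. The usual strong second-order sufficient condition requires (1.2) for all multipliers, so it implies admissibility. The restriction to bounded multipliers follows [4, 9].

A map is *piecewise $C^1$* ($PC^1$) near a point if it is continuous there and each of its values is taken from a fixed finite list of $C^1$ maps. Such maps have a well-developed calculus, including implicit function theorems [23].

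Fiacco and McCormick [8] proved that the solution of (1.1) is $C^1$ under linear independence of the active gradients (*LICQ*), strict complementarity and second-order sufficiency. Kojima [12] showed that *MFCQ* and the strong second-order condition give a locally unique continuous solution, but it need not be Lipschitz [22]. Ralph and Dempe [20] obtained a $PC^1$ solution by adding Janin's constant rank condition [11]; see also [16, 19].

For a given objective, Lipschitz stability has been characterized by generalized derivatives [9, 15], and tame Lipschitz maps are semismooth [3]. These results do not decide whether a solution map is $PC^1$. To our knowledge, no necessary and sufficient condition on the constraints was available.

Our starting point is a different line of work, on fixed constraints. McCormick's second-order qualification [17] asks that each $d\in K(x)$ be tangent to a twice differentiable arc on which the active constraints stay zero. Fazzio, Sánchez and Schuverdt [7] extended it to the linearized cone

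$$L(x)=\{d:\nabla h(x)^\top d=0,\ \nabla g_j(x)^\top d\le0\text{ whenever } g_j(x)=0\}.$$

Their condition, *REF-McCormick*, asks that each nonzero $d\in L(x)$ be the initial velocity of a twice differentiable arc from $x$ on which $c_j=0$ for all $j\in I(x)$ with $\nabla c_j(x)^\top d=0$. They proved that it is weaker than the relaxed constant rank condition (*rCRCQ*) of [18] and still yields the strong second-order necessary condition. By [2], it also makes the Lagrangian quadratic form on critical directions independent of the multiplier.

We show that a condition of this type governs sensitivity, once it is imposed on the *limits* of the subspaces $K(z)$. We call it *LIM-McCormick*. For tame constraints satisfying (EB), we prove the following.

- *LIM-McCormick* is necessary and sufficient for all admissible objectives to have $PC^1$ solution maps (Theorem 2.1).
- If all right-hand sides are parameters, it is equivalent to *rCRCQ*. Thus the rank assumption of [20] is sharp for those perturbations (Theorem 3.1).
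- For fixed constraints with $n\le3$, it always holds (Theorem 3.2). It can fail for two convex polynomial constraints in $\mathbb R^4$.

For fixed analytic constraints, we also prove that *REF-McCormick* holds up to redundant inequalities exactly when (EB) holds and the projection onto the feasible set has one analytic piece for each face of $L(x^*)$ (Theorem 3.3).

Section 2 contains the new condition and the main theorem. Section 3 compares it with other constraint qualifications, and Section 4 discusses the scope of the results.

## 2 THE LIMITING MCCORMICK CONDITION

*Tame* means definable in a fixed o-minimal structure on the real field [5]. The constraints are tame if their restriction to some ball around $z^*$ is tame. This covers analytic constraints and semialgebraic $C^2$ constraints. The objective need not be tame.

**Definition 2.1.** *A point $z\in\Gamma$ is clean if there is $B\subset I(z)$ such that $\{\nabla_xc_j(z)\}_{j\in B}$ is linearly independent and every $c_j$, $j\in I(z)$, vanishes near $z$ on the manifold $M=\{c_B=0\}$.*

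*A limit pair at $z\in\Gamma$ is a pair $(I,W)$ for which there are clean points $z_k\to z$ with $I(z_k)=I$ and $K(z_k)\to W$ in a Grassmannian.*

Call a subspace $W\subset\mathbb R^q\times\mathbb R^n$ *transversal* if it projects onto $\mathbb R^q$, and put $W_0=W\cap(\{0\}\times\mathbb R^n)$. At a clean point, $K(z)$ is the tangent space of $M$ and is transversal.

**Definition 2.2.** *LIM-McCormick holds at $z^*$ if the following hold at every $z\in\Gamma$ near $z^*$.*

**(M1)** *For every limit pair $(I,W)$ at $z$, the subspace $W$ is transversal.*

**(M2)** *There are finitely many limit pairs at $z$.*

**(M3)** *For every limit pair $(I,W)$ at $z$ and all $d\in W$, $e\in W_0$, there is $s\in\mathbb R^n$ with*

$$\nabla_xc_j(z)^\top s+e^\top\nabla^2c_j(z)d=0,\qquad j\in I.\tag{2.1}$$

The condition involves neither an objective nor Lagrange multipliers. For fixed constraints (M1) is void, and by polarization (M3) says that each $d\in W$ is tangent to an arc $\alpha(t)=x+td+\frac{t^2}2s$ with $c_I(\alpha(t))=o(t^2)$. This is McCormick's requirement up to second order. In general, linear algebra shows that (M3) is equivalent to

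$$\operatorname{supp}\nu\subset I,\quad\nabla_xc(z)\nu=0\quad\Longrightarrow\quad e^\top H(z,\nu)d=0\quad(d\in W,\ e\in W_0).\tag{2.2}$$

**Theorem 2.1.** *Let the constraints be tame and satisfy (EB) at $z^*$. For each admissible $f$ and all $(u,w)$ near $(u^*,w^*)$, problem (1.1) has a unique KKT point $x_f(u,w)$ near $x^*$. It is a local minimizer and is continuous in $(u,w)$. Moreover:*

*(a) $x_f$ is Lipschitz near $(u^*,w^*)$ for every admissible $f$ if and only if (M1) holds at $z^*$.*

*(b) $x_f$ is $PC^1$ near $(u^*,w^*)$ for every admissible $f$ if and only if LIM-McCormick holds at $z^*$.*

*The dimension of $w$ is arbitrary. In each case, if the condition fails, the property already fails for $f=\frac12|x-w|^2$ with $w^*=x^*$.*

We first study the projection onto $\Omega(u)$, under the hypotheses of the theorem. Points $z$ are taken so close to $z^*$, and "small" vectors $\mu$ so small, that $\|H(z,\mu)\|\le\frac12$. The first lemma is standard.

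**Lemma 2.1.** *(i) Let $z\in\Gamma$ be near $z^*$, and let $v^\top(y-x)\le o(|y-x|)$ for $y\in\Omega(u)$. Then $v=\nabla_xc(z)\mu$ for some compatible $\mu$ with $|\mu|\le\kappa|v|$.*

*(ii) For $(u,a)$ in an open ball $U$ around $(u^*,x^*)$, there is a unique point $P(u,a)\in\Omega(u)$ nearest to $a$. The map $P$ is continuous and tame. If $z\in\Gamma$ is near $z^*$ and $\mu$ is small and compatible, then*

$$P(u,x+\nabla_xc(z)\mu)=x.\tag{2.3}$$

*Proof.* (i) Comparing $x+td$ with a nearest feasible point gives $t\,v^\top d\le\kappa|v|\,r(u,x+td)+o(t)$. Hence, for every $d$,

$$v^\top d\le\max\{d^\top\nabla_xc(z)\mu:\ \mu\text{ compatible},\ |\mu|\le\kappa|v|\}.$$

The claim follows by separation.

(ii) Let $a=x+\nabla_xc(z)\mu$. On a fixed ball around $x^*$, the function $y\mapsto\frac12|y-a|^2+\mu^\top c(u,y)$ is strongly convex and stationary at $x$. On $\Omega(u)$ it is at most $\frac12|y-a|^2$, with equality at $x$. So $x$ is the unique nearest point.

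By (EB), nearest points exist and tend to $x^*$ as $(u,a)\to(u^*,x^*)$. By (i) they have small multipliers, so the preceding argument gives uniqueness. Passing to the limit in points and multipliers gives continuity. Finally, $P$ is defined by a first-order formula, so it is tame. $\square$

Let $W$ be transversal and let $H$ be symmetric with $\|H\|\le\frac12$. Define a linear map $\mathcal D(W,H):(\dot u,\dot a)\mapsto\dot x$ by

$$d=(\dot u,\dot x)\in W,\qquad e_x^\top(\dot x-\dot a)+e^\top Hd=0\quad\text{for all }e=(0,e_x)\in W_0.\tag{2.4}$$

The form $|e|^2+e^\top He$ is positive definite, so $\mathcal D(W,H)$ is well defined and continuous in $(W,H)$. Every $d\in W$ solves (2.4) for some $\dot a$, namely $\dot a=\dot x+(Hd)_x$. We obtain three properties.

**(D1)** $\mathcal D(W,H)$ determines $W$.

**(D2)** $\mathcal D(W,H)=\mathcal D(W,H')$ if and only if $e^\top(H-H')d=0$ for all $d\in W$, $e\in W_0$.

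**(D3)** The $\dot a$-block of $\mathcal D(W,H)$ is $Z(\mathrm{Id}+Z^\top H_{xx}Z)^{-1}Z^\top$, where the columns of $Z$ are an orthonormal basis of $W_0$, viewed in $\mathbb R^n$.

The second part of the next lemma is a form of the generic existence of active manifolds; compare [6].

**Lemma 2.2.** *(i) Let $z$ be clean and near $z^*$. Let $\mu$ be small and compatible, with $\mu_j>0$ for all $j\in I(z)$, $j>m$. Then $P$ is $C^1$ near $(u,a)$, where $a=x+\nabla_xc(z)\mu$, and*

$$DP(u,a)=\mathcal D(K(z),H(z,\mu)).\tag{2.5}$$

*(ii) There is a tame open dense set $U_0\subset U$ on which $P$ is $C^1$, the point $z=(u,P(u,a))$ is clean, and $I(z)$ and $\dim K(z)$ are locally constant. On $U_0$, formula (2.5) holds for every small compatible $\mu$ with $a-x=\nabla_xc(z)\mu$.*

*Proof.* Let $z$ be clean, with $B$ and $M$ as in Definition 2.1. Let $\mu$ be small and compatible, and put $a=x+\nabla_xc(z)\mu$. Keep $\mu'_j=\mu_j$ for $j\notin B$, and consider

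$$x'-a'+\nabla_xc(u',x')\mu'=0,\qquad c_B(u',x')=0\tag{2.6}$$

in the unknowns $(x',\mu'_B)$. Its Jacobian is nonsingular, because $\mathrm{Id}+H_{xx}\succ0$ and $\nabla_xc_B$ has full column rank. So (2.6) has a locally unique $C^1$ solution for $(u',a')$ near $(u,a)$. Differentiating and testing against $K(z)_0$ shows that the derivative of $x'$ is the right side of (2.5).

(i) The solution lies on $M$, so it is feasible, and $\mu'$ remains compatible. By (2.3), $x'=P(u',a')$.

(ii) Put $\Psi(u,a)=(u,P(u,a))$. By cell decomposition [5], there is a tame open dense set $U_0$ on which $\Psi$ is $C^1$ and both $I(\Psi)$ and $\operatorname{rank}D\Psi$ are locally constant. Fix $(u,a)\in U_0$ and $z=\Psi(u,a)$. Let $B\subset I(z)$ index a basis of the span of the active $x$-gradients.

By Lemma 2.1, the fibre of $\Psi$ through $(u,a)$ lies in $\{u\}\times(x+\operatorname{range}\nabla_xc_B(z))$. The rank theorem therefore gives $\operatorname{rank}D\Psi\ge q+n-|B|$. Near $(u,a)$, the map $\Psi$ takes values in $M=\{c_B=0\}$, which has exactly this dimension. Thus $\Psi$ is a submersion onto a neighbourhood of $z$ in $M$. It follows that $z$ is clean and $\dim K(z)=\operatorname{rank}D\Psi$.

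On this neighbourhood all active gradients are combinations of those indexed by $B$. Hence $P(u',a')$ solves (2.6) with some $\mu'_B$ close to $\mu_B$, and (2.5) follows. $\square$

The next lemma produces smooth pieces without any rank assumption. Its proof uses two published results, in a combination familiar from [14].

- *Quasiconvex decomposition* [13]. Every tame set is a finite union of tame sets $S$ in which any two points $b,b'$ are joined by a piecewise $C^1$ path of length at most $C|b-b'|$, with $C$ constant.
- *Whitney's theorem* [24]. Suppose that $P$ and a matrix function $A$ are continuous on a compact set, and that $P(b')-P(b)-A(b)(b'-b)=o(|b'-b|)$ uniformly on it. Then $P$ extends from that set to a $C^1$ map on the whole space.

**Lemma 2.3.** *Let $P$ be any continuous map on an open ball $U$ that is $C^1$ on a tame open dense subset $U_0$.*

*(i) In any norm, $\|P(b')-P(b)\|\le\sup_{\xi\in U_0}\|DP(\xi)(b'-b)\|$ for $b,b'\in U$.*

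*(ii) If $DP|_{U_0}$ is bounded and has finitely many cluster values at each point of $U$, then $P$ is $PC^1$ on every smaller concentric ball $U'$.*

*Proof.* (i) The tame set $U\setminus U_0$ has measure zero. Almost every line parallel to $b'-b$ therefore meets it in a tame null set, which is finite. Integrate along such lines and pass to the limit.

(ii) Decompose $U_0\cap U'$ into sets $S$ as above. Their closures cover $U'$. Fix $S$ and $b\in\overline S$.

Suppose that $DP$ has different limits along two sequences in $S$ tending to $b$. Let $3\eta$ be the least distance between distinct cluster values of $DP|_{U_0}$ at $b$. The paths joining corresponding terms of the two sequences shrink to $b$. By continuity, eventually each path contains a point at which $DP$ is at distance at least $\eta$ from every cluster value. Since $DP$ is bounded, these points produce another cluster value, a contradiction.

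Hence $DP|_S$ extends to a continuous function $A$ on $\overline S$. Let $\omega$ be a continuous nondecreasing modulus of continuity for $A$. Integration along the paths gives

$$|P(b')-P(b)-A(b)(b'-b)|\le C|b'-b|\,\omega(C|b'-b|)$$

on $S$, and therefore on $\overline S$. Whitney's theorem gives a $C^1$ map equal to $P$ on $\overline S$. These finitely many maps are the required pieces. $\square$

**Proof of Theorem 2.1.** We use the following elementary observation [23]. If $P$ has $C^1$ pieces $P_i$, then the interiors of the closed sets $\{P=P_i\}$ have dense union. Consequently, near a point $b$ we may discard every piece for which $b$ is not in the closure of that interior. Also, wherever $P$ is locally $C^1$, its derivative equals one of the $DP_i$.

*Step 1: sufficiency for $P$.* Let $(u_k,a_k)\in U_0$ tend to $(u,a)\in U$, and put $z_k=\Psi(u_k,a_k)\to z$. Choose multipliers $\mu_k$ by Lemma 2.1(i). Along a subsequence,

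$$I(z_k)=I,\qquad K(z_k)\to W,\qquad\mu_k\to\mu.$$

Then $(I,W)$ is a limit pair at $z$, $\operatorname{supp}\mu\subset I$, and $\nabla_xc(z)\mu=a-x$. If $W$ is transversal, (2.5) gives

$$DP(u_k,a_k)\to\mathcal D(W,H(z,\mu)).\tag{2.7}$$

If (M1) holds at $z^*$, it follows that $DP|_{U_0}$ is bounded near $(u^*,x^*)$. So $P$ is Lipschitz there, by Lemma 2.3(i).

Assume *LIM-McCormick*. For fixed $(u,a)$ near $(u^*,x^*)$, (2.2) and (D2) show that the limit in (2.7) depends only on $(I,W)$. By (M2) there are finitely many such limits. Lemma 2.3(ii) shows that $P$ is $PC^1$.

*Step 2: necessity.* The objective $\frac12|x-w|^2$, with $w^*=x^*$, is admissible because only $\mu=0$ has to be tested in (1.2). Its solution map is $P$.

Suppose that $P$ is Lipschitz near $(u^*,x^*)$ with constant $\ell$. Let $(I,W)$ be a limit pair at a point $z$ near $z^*$, generated by $z_k$. Choose $\mu_k\to0$ as in Lemma 2.2(i). By (2.5), for each $\dot u$ the space $K(z_k)$ contains a vector $(\dot u,\dot x)$ with $|\dot x|\le\ell|\dot u|$. The same is then true of $W$, which proves (M1).

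Suppose now that $P$ is $PC^1$. It is then locally Lipschitz, so (M1) holds. The derivatives just considered converge to $\mathcal D(W,0)$, which must be one of the $DP_i(u,x)$. By (D1), this proves (M2).

To prove (2.2), take $\nu$ as there. Fix a small $\mu$ supported in $I$, with $\mu_j>0$ for $j\in I$, $j>m$. For small $|t|$, apply Lemma 2.2(i) at $z_k$ with multiplier $\mu+t\nu$. The points at which $DP$ is evaluated converge to $b=(u,x+\nabla_xc(z)\mu)$, which does not depend on $t$. Therefore the continuous function

$$t\mapsto\mathcal D(W,H(z,\mu+t\nu))$$

takes values in the finite set $\{DP_i(b)\}$. It is constant, and (D2) gives (2.2).

*Step 3: general objectives.* Let $f$ be admissible. With derivatives evaluated at the base point, put

$$a^*=x^*-\tau\nabla_xf,\qquad Q=\mathrm{Id}-\tau\nabla^2_{xx}f.$$

Take $\tau>0$ so small that $Q\succ0$ and $(u^*,a^*)$ lies in the neighbourhoods used above. By Lemma 2.1, the *KKT* points near $x^*$ are exactly the fixed points of

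$$T_{u,w}(x)=P(u,x-\tau\nabla_xf(u,w,x)).$$

By (D3), $D_aP$ is bounded on $U_0$, even if (M1) fails. Each of its cluster values at $(u^*,a^*)$ has the form

$$\Theta=Z\big(\mathrm{Id}+\tau Z^\top H_{xx}(z^*,\mu)Z\big)^{-1}Z^\top.$$

Here $\mu$ is a Lagrange multiplier with $|\mu|\le\kappa|\nabla_xf|$. The columns of $Z$ are orthonormal and are orthogonal to $\nabla_xc_j(z^*)$ whenever $j\le m$ or $\mu_j>0$. By (1.2),

$$Z^\top QZ\prec\mathrm{Id}+\tau Z^\top H_{xx}(z^*,\mu)Z,$$

so the eigenvalues of $Q^{1/2}\Theta Q^{1/2}$ lie in $[0,1)$. By compactness, $\|Q^{1/2}D_aP\,Q^{1/2}\|\le\theta<1$ on $U_0$ near $(u^*,a^*)$.

Lemma 2.3(i) now shows that $T_{u,w}$ is a contraction near $x^*$ in the norm $|Q^{1/2}\cdot|$, uniformly for $(u,w)$ near $(u^*,w^*)$. It has a unique fixed point $x_f(u,w)$ there. This point is continuous in $(u,w)$, and Lipschitz if $P$ is Lipschitz.

By (1.2), $x^*$ is a strict local minimizer. By (EB), the minimizers of $f(u,w,\cdot)$ over the feasible points of a small closed ball converge to $x^*$ as $(u,w)\to(u^*,w^*)$. They are *KKT* points by Lemma 2.1(i), so they equal $x_f(u,w)$.

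Finally, let $P$ be $PC^1$, and discard pieces at $(u^*,a^*)$ as in the initial observation. Each remaining piece has $P_i(u^*,a^*)=x^*$, and $D_aP_i(u^*,a^*)$ is one of the matrices $\Theta$. Since $\mathrm{Id}-\Theta Q$ is invertible, the equation

$$x=P_i(u,x-\tau\nabla_xf(u,w,x))$$

has a locally unique $C^1$ solution. The map $x_f$ is a continuous selection of these finitely many solutions. $\square$

## 3 RELATIONS

We begin by showing that only limit pairs with a loss of rank need to be examined.

**Lemma 3.1.** *Let $(I,W)$ be a limit pair at $z$ with $\operatorname{rank}\nabla_xc_I(z)=\operatorname{codim}W$. Then $W=\ker\nabla c_I(z)^\top$, and the pair satisfies the requirements of (M1) and (M3).*

*Proof.* Let $B\subset I$ index a basis of the range of $\nabla_xc_I(z)$. The inclusions $W\subset\ker\nabla c_I(z)^\top\subset\ker\nabla c_B(z)^\top$ are equalities by dimension. Hence $W$ is transversal.

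Let $z_k$ generate the pair. For large $k$, the manifolds $\{c_I=0\}\subset\{c_B=0\}$ have the same dimension near $z_k$, so they coincide there. For $j\in I$, write $\nabla c_j(z_k)=\nabla c_B(z_k)\beta_k$. The vectors $\beta_k$ converge.

The function $c_j-\beta_k^\top c_B$ vanishes on this manifold and is stationary at $z_k$. Its Hessian therefore vanishes on $K(z_k)\times K(z_k)$. In the limit, equation $j$ of (2.1) is a linear combination of the equations indexed by $B$, and these are solvable. $\square$

**Definition 3.1.** *(Ref. [18]) rCRCQ holds at $z^*$ if $\nabla_xc_I$ has constant rank on a full neighbourhood of $z^*$ whenever $\{1,\dots,m\}\subset I\subset I(z^*)$.*

**Theorem 3.1.** *rCRCQ implies LIM-McCormick. Suppose in addition that $c(u,x)=\bar c(x)-u$, $u^*=0$, and MFCQ holds at $x^*$. Then rCRCQ, LIM-McCormick and (M1) at $z^*$ are equivalent.*

*Proof.* Under *rCRCQ*, Lemma 3.1 applies to every limit pair near $z^*$. In particular, $I$ determines $W$, which gives (M2).

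For the second assertion, suppose that *rCRCQ* fails. The equality gradients are independent. So there are points $x_k\to x^*$ and a set $B$, with $\{1,\dots,m\}\subset B\subset I(z^*)$, whose gradients are independent at each $x_k$ and dependent at $x^*$.

Choose $u_k\to0$ so that $z_k=(u_k,x_k)\in\Gamma$ and $I(z_k)=B$. These points are clean, and

$$K(z_k)\to\{(\dot u,\dot x):\dot u_B=\nabla\bar c_B(x^*)^\top\dot x\}.$$

This subspace is not transversal, so (M1) fails. $\square$

From now on the constraints are fixed, so that $z=x$ and $\Gamma=\Omega$. In this case constant rank is far from necessary.

**Theorem 3.2.** *Let the constraints be fixed and tame, and let (EB) hold at $x^*$. At each feasible $x$ near $x^*$, the limit pairs with $\dim W\in\{0,1,n-1,n\}$ are finite in number and satisfy the requirement of (M3). In particular, if $n\le3$, then every admissible objective has a $PC^1$ solution map.*

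*Proof.* Let $x_k\to x$ generate $(I,W)$. The case $W=\{0\}$ is trivial. If $W=\mathbb R^n$, then $\nabla c_I(x)=0$ and Lemma 3.1 applies.

If $\dim W=n-1$, some active gradient at $x_k$ is nonzero. Normalize it and apply Lemma 2.1(i). This expresses a unit vector as a combination of the columns of $\nabla c_I(x_k)$ with bounded coefficients. Hence $\nabla c_I(x)\ne0$, and Lemma 3.1 applies again.

Let $\dim W=1$. We may assume $x_k\ne x$, since otherwise Lemma 3.1 applies. The clean points with active set $I$ and $\dim K=1$ form a tame curve. Such a curve has finitely many half-branches at $x$, and on each of them the secant and tangent lines have a common limit. So there are finitely many possible $W$, each spanned by a limit $d$ of $(x_k-x)/|x_k-x|$.

If $\nu$ is as in (2.2), then

$$0=\nu^\top c(x_k)=\tfrac12|x_k-x|^2\big(d^\top H(x,\nu)d+o(1)\big).$$

This proves (2.2). The last assertion follows from Theorem 2.1. $\square$

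We next determine the place of *REF-McCormick*. Faces are understood to be nonempty, and a cone is a face of itself. The error bound argument below uses a reduction to *MFCQ* of the kind studied in [1].

**Theorem 3.3.** *For fixed analytic constraints, the following are equivalent.*

*(a) REF-McCormick holds at $x^*$, possibly after deleting inequalities whose removal leaves $\Omega$ unchanged near $x^*$.*

*(b) (EB) holds at $x^*$, and near $x^*$ the projection $P$ is a selection of as many analytic maps as $L(x^*)$ has faces.*

*In particular, for such constraints REF-McCormick implies (EB) and LIM-McCormick.*

*Proof.* Assume that $x^*=0$ and discard the inactive constraints. Write $L=L(0)$ and $a_j=\nabla c_j(0)$.

**(a) ⇒ (b).** We may work with the reduced system. For a face $F$, let $I_F=\{j:a_j\perp F\}$. Choose $B\subset I_F$ indexing a basis of $\operatorname{span}\{a_j:j\in I_F\}$. Then $M_F=\{c_B=0\}$ is an analytic manifold with tangent space $\operatorname{span}F$ at $0$.

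Every $c_j$, $j\in I_F$, vanishes on $M_F$. Otherwise, write $M_F$ as a graph over $\operatorname{span}F$ and take the lowest nonzero homogeneous term of $c_j$ in this chart. The arcs of *REF-McCormick* force that term to vanish on $F$. This is impossible, since $F$ has interior points in its span.

Let $I\supset\{1,\dots,m\}$ and $F=\{d\in L:a_j^\top d=0,\ j\in I\}$. The linear system

$$a_j^\top d=0\quad(j\in I),\qquad a_j^\top d\le0\quad(j\in I_F\setminus I)$$

has solution set $\operatorname{span}F$. For $y$ near $0$, let $y'$ be the nearest point of $M_F$. Then $y-y'$ is asymptotically orthogonal to $\operatorname{span}F$, and $c_j(y)=a_j^\top(y-y')+o(|y-y'|)$ for $j\in I_F$. Hoffman's bound for the linear system gives

$$\operatorname{dist}(y,M_F)\le C\,(r(y)+|c_I(y)|).\tag{3.1}$$

Taking $I=\{1,\dots,m\}$ bounds the distance to $M_L$ by a multiple of $r(y)$. On $M_L$, the constraints outside $I_L$ satisfy *MFCQ*, with any direction in the relative interior of $L$. Combining the two error bounds gives (EB).

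Next take $y=P(b)$ and $I=I(y)$. By (3.1), $y\in M_F$. Since $I\subset I_F$, Lemma 2.1(i) shows that $b-y$ is normal to $M_F$. Thus $P(b)$ is the projection of $b$ onto $M_F$, and this projection is analytic near $0$.

**(b) ⇒ (a).** Let $t_k\downarrow0$ and $d_k\to d$. Divide the *KKT* conditions for $P(t_kd_k)$ by $t_k$ and use the multiplier bound. This gives

$$P(t_kd_k)/t_k\to\operatorname{proj}_L(d).\tag{3.2}$$

Let $\Pi_F$ be the orthogonal projector onto $\operatorname{span}F$. Put $F^\triangle=L^\circ\cap F^\perp$, where $L^\circ$ is the polar cone. On the open set $\operatorname{ri}F+\operatorname{ri}F^\triangle$ we have $\operatorname{proj}_L=\Pi_F$. Hence each $\Pi_F$ is the derivative at $0$ of a piece that vanishes at $0$. By counting, we can label all the pieces as $P_F$, with $P_F(0)=0$ and $DP_F(0)=\Pi_F$.

Let $G\subset F$ be faces, and let $d=d_1+v$ with $d_1\in\operatorname{ri}G$ and $v\in\operatorname{ri}F^\triangle$. Then $\operatorname{proj}_L(d)=d_1$, and $\Pi_{F'}d=d_1$ only if $G\subset F'\subset F$. By (3.2), for small $\delta$, only the pieces with $G\subset F'\subset F$ can agree with $P$ at a point of

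$$V_{G,F}=\{td':0<t<\delta,\ |d'-d|<\delta\}.$$

*The pieces define manifolds.* On $V_{F,F}$ we have $P=P_F$. Choose $b_k=t_kd_k\in U_0\cap V_{F,F}$ as in (3.2). By (D3), the nonzero eigenvalues of the symmetric matrix $DP_F(b_k)$ are at least $2/3$. Since $DP_F(b_k)\to\Pi_F$, the rank of $DP_F$ is $\dim F$ near $b_k$ for large $k$.

By analyticity, $DP_F$ has constant rank near $0$. So $P_F$ is a submersion onto an analytic manifold $M_F$ tangent to $\operatorname{span}F$. The identities

$$DP_F(b)^\top(b-P_F(b))=0,\qquad c_j(P_F(b))=0\quad(j\in I(P(b_k)))$$

hold near $b_k$, and hence near $0$. Thus $P_F$ is the projection onto $M_F$, and these $c_j$ vanish on $M_F$.

Passing to the limit in the rescaled *KKT* conditions, and then taking closures, we obtain:

(∗) Every $v\in F^\triangle$ is a compatible combination of gradients $a_j$ of constraints that vanish on $M_F$.

*The manifolds are nested.* Let $G$ be a facet of $F$. On the connected open set $V_{G,F}$ only $P_G$ and $P_F$ occur, and each is the only one to occur somewhere. So the analytic set $\{P_G=P_F\}$ disconnects $V_{G,F}$ for all small $\delta$, and has dimension at least $n-1$ at $0$. It lies in $P_F^{-1}(M_F\cap M_G)$. Therefore

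$$\dim(M_F\cap M_G)\ge\dim F-1=\dim M_G,$$

and analyticity gives $M_G\subset M_F$ near $0$. Using chains of faces, the same holds for all $G\subset F$.

*The reduced system.* Put $F_j=L\cap a_j^\perp$, and let $J$ be the set of $j$ for which $c_j$ vanishes on $M_{F_j}$. It contains all equality indices.

By (∗) for $F=L$, the compatible combinations indexed by $J$ include $L^\perp$. If $F$ is a facet of $L$ and $c_j$ vanishes on $M_F$, then either $j\in J$ or $a_j\in L^\perp$. So these combinations also include $F^\triangle$. They therefore fill $L^\circ$, and the subsystem $J$ has linearized cone $L$.

For $d\in\operatorname{ri}F$, take an analytic arc in $M_F$ with initial velocity $d$. If $j\in J$ and $a_j^\top d=0$, then $F\subset F_j$, so $c_j$ vanishes on the arc. Hence the subsystem satisfies *REF-McCormick*.

*The feasible set is unchanged.* By the first half of the proof, the feasible set of the subsystem lies in a manifold of dimension $\dim L$ defined by constraints that vanish on $M_L$. That manifold is therefore $M_L$.

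Let $y$ be feasible for the subsystem. In the graph chart of $M_L$, move from $y$ with constant velocity $d\in\operatorname{ri}L$. This gives a path $\gamma:[0,\varepsilon]\to M_L$. Fix $\varepsilon$ small, and let $y$ be sufficiently close to $0$. Then $\gamma(\varepsilon)\in V_{L,L}$, so $P(\gamma(\varepsilon))=P_L(\gamma(\varepsilon))=\gamma(\varepsilon)$. Thus $\gamma(\varepsilon)\in\Omega$.

Each $c_j$ with $j\in J$ and $F_j\ne L$ decreases strictly along $\gamma$. So, for $t>0$, the point $\gamma(t)$ lies in no $M_F$ with $F\ne L$. If such a point belongs to $\Omega$, it follows that $P=P_L$ near it. The set $\{t\in(0,\varepsilon]:\gamma(t)\in\Omega\}$ is therefore open, closed and nonempty. Letting $t\downarrow0$ gives $y\in\Omega$.

The final assertion of the theorem follows from (b) and Theorem 2.1. $\square$

In the following examples $x^*=0$. In the first three, *MFCQ* holds with the last coordinate vector as direction.

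**Counterexample 1.** *LIM-McCormick* does not imply *REF-McCormick*.

In $\mathbb R^3$, take

$$g_1=-x_3,\qquad g_2=x_2^2-x_1^3-x_3.$$

Theorem 3.2 gives *LIM-McCormick*, although the set where both constraints are active has a cusp. Neither constraint is redundant. No arc in that set has initial velocity $(0,1,0)$, so *REF-McCormick* fails.

**Counterexample 2.** (M3) does not imply (M2), and the bound $n\le3$ is sharp.

In $\mathbb R^4$, take the convex constraints

$$g_1=x_1^4+x_2^4-x_4,\qquad g_2=x_3^4-x_4.$$

The Hessians vanish at $0$, and *LICQ* holds at all other feasible points. So (M3) holds everywhere. For $\alpha^4+\beta^4=1$, the clean points $(t\alpha,t\beta,t,t^4)$, $t\downarrow0$, give the limits

$$W=\{d:d_4=0,\ d_3=\alpha^3d_1+\beta^3d_2\}.$$

There are infinitely many of them. Hence the projection onto this convex set is not $PC^1$ near $0$.

**Counterexample 3.** (M2) does not imply (M3).

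In $\mathbb R^4$, take

$$g_1=-x_4,\qquad g_2=x_1x_3-x_2^2-x_4,\qquad g_{3,4}=\pm x_2-x_1^2-x_4.$$

Near $0$, any two active gradients are independent, except those of $g_1$ and $g_2$ at the origin. By Lemma 3.1 and Theorem 3.2, only the pairs with $I=\{1,2\}$ at $0$ remain to be examined.

Points with this active set satisfy $|x_2|<x_1^2$ and $|x_3|<|x_1|^3$. They give the single limit $W=\{d:d_3=d_4=0\}$, so (M2) holds near $0$. For $d=e=(0,1,0,0)$, system (2.1) reads $s_4=0$ and $s_4=-2$. Thus (M3) fails.

**Counterexample 4.** Analyticity cannot be replaced by tameness in Theorem 3.3.

In $\mathbb R^2$, take the semialgebraic $C^2$ constraint

$$g=\max\{0,(x_2-x_1^2)(2x_1^2-x_2)\}^3.$$

It vanishes on an initial segment of every ray from $0$, so *REF-McCormick* holds. At $(t,t^2)$, $t\ne0$, the feasible set has a nonzero normal while $\nabla g=0$. By Lemma 2.1(i), (EB) fails.

$$\begin{array}{ccccc}
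rCRCQ&\Longrightarrow&\textit{REF-McCormick}&\overset{\text{analytic}}{\Longrightarrow}&\text{(EB)}+\textit{LIM-McCormick}\\[2pt]
&&&&\Big\Uparrow\ {\scriptstyle n\le3}\\[2pt]
&&MFCQ&\Longrightarrow&\text{(EB)}
\end{array}$$

Figure 1: Implications for fixed tame constraints. The first one in the top row is from [7].

## 4 FINAL REMARKS

For tame constraints with a uniform error bound, *LIM-McCormick* is the weakest condition under which all admissible objectives have $PC^1$ solution maps. Its three parts exclude three different obstructions: unbounded sensitivity to the constraint parameters, infinitely many limiting tangent spaces, and curvature that depends on the multiplier. For polynomial constraints with rational data, the condition is a first-order statement over the reals. It can therefore be decided by quantifier elimination.

The characterization concerns all admissible objectives together. A particular objective may have a smooth solution map even when the condition fails. The necessity argument in Step 2 does not use tameness. The sufficiency argument does, and we make no claim of sufficiency for arbitrary $C^2$ constraints.
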